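# L-PSEUDOMONOTONE VECTOR VARIATIONAL INEQUALITY PROBLEMS AND THE SIZE OF THE CONTINUUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the L-pseudomonotone mappings of Lee & Kang [13] produce solution sets which pseudomonotone mappings with the same ordering cone cannot produce. The cone is constant, and the L-pseudomonotone mappings need not be continuous. For $d\ge3$, the continuum hypothesis is equivalent to the statement that every continuous single-valued pseudomonotone problem on an open convex subset of $\mathbb R^d$, whatever its ordering cone, has the same solutions on all convex sets as an L-pseudomonotone problem ordered by the Lorentz cone of $\mathbb R^d$. For the Pareto cone $\mathbb R^d_+$ the corresponding condition is $2^{\aleph_0}\le\aleph_2$. Conversely, $2^{\aleph_0}>\aleph_\omega$ holds if and only if every single-valued L-pseudomonotone mapping with finitely many variables and Pareto criteria can be replaced, on a dense $G_\delta$ set and for strictly convex feasible sets, by a pseudomonotone one with the same number of criteria. For hemicontinuous mappings this replacement is possible in ZFC.

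*2020 Mathematics Subject Classification.* 47H05, 49J40, 03E50.

*Key words and phrases.* L-pseudomonotone mapping, vector variational inequality, ordering cone, Sierpiński-type lemma, continuum hypothesis.

## 1. INTRODUCTION

Throughout, $X$ and $Y$ are real Banach spaces, $L(X,Y)$ is the space of bounded linear operators, and $\Omega\subset X$ is nonempty, open and convex. The space $Y$ is ordered by a closed convex cone $C\ne Y$ with nonempty interior. Our main examples are the Pareto cone $\mathbb R^m_+$, which describes $m$ criteria, and the Lorentz cone $\mathbb L^d=\{(\xi,\tau)\in\mathbb R^{d-1}\times\mathbb R:|\xi|\le\tau\}$. Set-valued mappings $T:\Omega\to2^{L(X,Y)}$ have nonempty norm-compact values. We work in ZFC and write $\mathfrak c=2^{\aleph_0}$.

Vector variational inequalities go back to Giannessi [5]. For a convex set $K\subset\Omega$, the problem studied by Konnov & Yao [10] and Lin, Yang & Yao [14] reads as follows when the cone is constant.

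**(GVVIP).** Find $y\in K$ such that every $x\in K$ satisfies $\langle t,x-y\rangle\notin-\operatorname{int}C$ for some $t\in T(y)$.

Lee & Kang [13] weakened pseudomonotonicity to L-pseudomonotonicity, which is imposed only near the end of each segment. They paired it with the following problem.

**(LGVVIP).** Find $y\in K$ such that, whenever $x\in K\setminus\{y\}$ and $w\in\operatorname{seg}[x,y]$ is close enough to $y$, we have $\langle t,x-w\rangle\notin-\operatorname{int}C$ for some $t\in T(w)$.

Here the required closeness may depend on $x$. We denote the two solution sets by $\operatorname{Sol}(T,K)$ and $\operatorname{Sol}_L(T,K)$.

The paper [13] is concerned with existence of solutions, as is the work of Luc [15] on densely pseudomonotone mappings. Two other works, both scalar, are closer to our subject. László & Viorel [12] showed that, for lower semicontinuous operators, local generalized monotonicity on suitable dense sets already implies the global property. Hadjisavvas [6] showed that, under suitable assumptions, a pseudomonotone operator is equivalent to one which is upper semicontinuous and generically single-valued.

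In this paper we ask whether (LGVVIP) for L-pseudomonotone mappings is really a new problem, that is, whether it gives correspondences $K\mapsto\operatorname{Sol}_L(T,K)$ which pseudomonotone mappings with the same cone do not give. The answer depends on the value of $\mathfrak c$.

First, we determine exactly which cone orders of $X$ are described by single-valued L-pseudomonotone mappings (Theorem 4.2). We call $C$ *universal for $\mathbb R^d$* if such mappings reproduce the solution sets of all continuous single-valued pseudomonotone problems in $d$ variables, with arbitrary ordering cones. For $d,m\ge3$, Theorem 4.3 gives the following equivalences.

| The cone | is universal for | if and only if |
|---|---|---|
| $\mathbb L^d$ | $\mathbb R^d$ | $\mathfrak c=\aleph_1$ |
| $\mathbb R^d_+$ | $\mathbb R^d$ | $\mathfrak c\le\aleph_2$ |
| $\mathbb R^m_+$ | $\mathbb R^3$ | $\mathfrak c\le\aleph_{m-1}$ |

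Next, we consider strictly convex feasible sets in $\mathbb R^d$. We prove in ZFC, without any continuity assumption, that outside a fixed meagre set the solutions are governed by a pseudomonotone field of convex cones (Theorem 5.1). For single-valued mappings with $m$ Pareto criteria, the statement that this field always comes from $m$ criteria is a theorem if $\min\{d,m\}\le2$, and is independent of ZFC otherwise (Theorem 5.4). If $\min\{d,m\}=3$, it is equivalent to $\mathfrak c\ge\aleph_m$. If $\min\{d,m\}\ge4$, we obtain upper and lower bounds for the threshold but not its exact value.

Our combinatorial tools come from the decomposition theorems of Sierpiński [18], Kuratowski [11], Davies [2] and Erdős, Jackson & Mauldin [3], and from the work of Komjáth [9] and Schmerl [17] on clouds. See Andretta & Izmestiev [1] for a recent result of this kind. We know of no earlier publication linking these theorems with the solution sets of variational inequalities.

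## 2. L-PSEUDOMONOTONE MAPPINGS AND THEIR CONES

An *open cone* is an open convex set, possibly empty, which is invariant under positive scalars and does not contain $0$. A *$C$-cone* is a set $t^{-1}(\operatorname{int}C)$ with $t\in L(X,Y)$. Since $T(x)$ is compact,
$$P_T(x)=\{v\in X:\langle t,v\rangle\in\operatorname{int}C\text{ for all }t\in T(x)\}$$
is an open cone. For $y\in K$, we have $y\in\operatorname{Sol}(T,K)$ if and only if $(y-K)\cap P_T(y)=\emptyset$. We have $y\notin\operatorname{Sol}_L(T,K)$ if and only if, for some $x\in K\setminus\{y\}$, every neighbourhood of $y$ contains a point $w\in\operatorname{seg}[x,y]$ with $y-x\in P_T(w)$.

For a constant cone, the weak notions in [13, Definition 2.1] take the following contrapositive form. We omit the word "weakly". For single-valued mappings the three L-notions of [13] coincide.

**Definition 2.1.**

(1) $T$ is *pseudomonotone* on $G\subset\Omega$ if $y-x\in P_T(x)$ implies $y-x\in P_T(y)$ for all $x,y\in G$.

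(2) $T$ is *L-pseudomonotone* if any distinct $x,y\in\Omega$ admit $z\in\operatorname{seg}[x,y)$ such that $w-x\in P_T(x)$ implies $w-x\in P_T(w)$ for all $w\in\operatorname{seg}[z,y)$.

**Lemma 2.2.** *For $x\in\Omega$ and $v\in P_T(x)$, put*
$$J=\{s>0:x+sv\in\Omega\},\qquad E=\{s\in J:v\notin P_T(x+sv)\}.$$
*Then $T$ is L-pseudomonotone if and only if, for all such $x$ and $v$, each $s\in J$ is the right endpoint of an open interval disjoint from $E$. In that case $E$ is countable and nowhere dense.*

*Proof.* The condition is Definition 2.1(2) for $y=x+sv$. It clearly makes $E$ nowhere dense. The intervals belonging to distinct points of $E$ are disjoint, so $E$ is countable. □

**Definition 2.3.** A positive integer $k$ is *admissible* if $\mathfrak c\ge\aleph_{k-1}$. An open cone $Q\subset X$ is *$C$-covered* if, for every admissible $k$, any $k$ vectors of $Q$ lie in a common $C$-cone contained in $Q$.

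Thus $1$ and $2$ are always admissible. If $\mathfrak c=\aleph_n$ with $n$ finite, the admissible integers are $1,\dots,n+1$. Otherwise $\mathfrak c>\aleph_\omega$ by König's theorem, and every positive integer is admissible.

## 3. SIERPIŃSKI-TYPE LEMMAS

The first lemma is the counting argument of Sierpiński [18] and Kuratowski [11], with finite sections replaced by countable nowhere dense ones.

**Lemma 3.1.** *Let $k$ be admissible and $\varepsilon>0$. Suppose that, for $i=1,\dots,k$, the set $E_i\subset[0,\varepsilon]^k$ meets each line parallel to the $i$-th axis in a countable nowhere dense subset of that line. Then $E_1,\dots,E_k$ do not cover $[0,\varepsilon]^k$.*

*Proof.* Let $I_1=\mathbb Q\cap[0,\varepsilon]$, and take $I_j\subset[0,\varepsilon]$ of cardinality $\aleph_{j-1}$ for $2\le j\le k$. Successively for $j=k,\dots,2$, choose $s_j\in I_j$ such that
$$(r,s_j,\dots,s_k)\notin E_j\quad\text{for all }r\in I_1\times\dots\times I_{j-1}.$$
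This is possible because at most $\aleph_{j-2}$ values are excluded. Since $I_1$ is dense, some $s_1\in I_1$ satisfies $(s_1,\dots,s_k)\notin E_1$. This point belongs to no $E_j$. □

We pass from parallel to concurrent lines by a projective change of variables, an idea of Schmerl [17].

**Lemma 3.2.** *Let $T$ be L-pseudomonotone and $k$ admissible. Suppose that $y,x_1,\dots,x_k\in\Omega$ satisfy $y-x_i\in P_T(x_i)$ for all $i$. Then every neighbourhood of $y$ contains a point $w$ with $w-x_i\in P_T(w)$ for all $i$.*

*Proof.* Put
$$w(s)=\frac{y+\sum_js_jx_j}{1+\sum_js_j},\qquad s\in[0,\varepsilon]^k.$$
Take $\varepsilon$ so small that $w(s)$ stays in the neighbourhood and $w(s)-x_i\in P_T(x_i)$ for all $i$. We have
$$w(s)-x_i=\frac{y-x_i+\sum_{j\ne i}s_j(x_j-x_i)}{1+\sum_js_j}.$$
The numerator lies in $P_T(x_i)$ and does not depend on $s_i$. By Lemma 2.2, Lemma 3.1 applies to the sets $E_i=\{s:w(s)-x_i\notin P_T(w(s))\}$. □

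The last lemma is a variant of the constructions of Davies [2] and Erdős, Jackson & Mauldin [3]. We prove it in the form we need.

**Lemma 3.3.** *One can assign to each $x\in X$ a finite set $\Lambda(x)$ of lines through $x$, empty or of admissible cardinality, such that each line $\ell$ belongs to $\Lambda(x)$ for all but finitely many $x\in\ell$.*

*Proof.* We first consider an arbitrary family $\mathcal L$ of lines. By induction on $\kappa=|\mathcal L|$, we find finite sets $\Lambda(x)\subset\mathcal L$ of lines through $x$ such that each $\ell\in\mathcal L$ has finitely many exceptional points, and such that $|\Lambda(x)|\le n+1$ if $\kappa\le\aleph_n$.

If $\mathcal L$ is countable, enumerate it and assign to $x$ the first line through $x$, if there is one. The exceptional points of a line are its intersections with its finitely many predecessors.

Let $\kappa$ be uncountable. For $\mathcal L'\subset\mathcal L$, let $M(\mathcal L')$ be the set of points lying on at least two lines of $\mathcal L'$. Call $\mathcal L'$ closed if it contains every line of $\mathcal L$ through two distinct points of $M(\mathcal L')$. Well-order $\mathcal L$ in type $\kappa$, let $\mathcal L_\alpha$ be the smallest closed family containing the first $\alpha$ lines, and put $M_\alpha=M(\mathcal L_\alpha)$. The closure operation is finitary. Hence both chains are continuous at limit ordinals, and $|\mathcal L_\alpha|<\kappa$ for $\alpha<\kappa$.

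Let $\Lambda_\alpha$ be an assignment for $\mathcal L_{\alpha+1}$ given by induction. For $x\in M_{\alpha+1}\setminus M_\alpha$, put
$$\Lambda(x)=\Lambda_\alpha(x)\cup\{\ell\in\mathcal L_\alpha:x\in\ell\}.$$
The second set has at most one element, which gives the cardinality bound. For $x\notin M(\mathcal L)$, take the unique line of $\mathcal L$ through $x$, if there is one.

A line $\ell\in\mathcal L_{\beta+1}\setminus\mathcal L_\beta$ has at most one point in $M_\beta$. It has finitely many exceptional points in $M_{\beta+1}\setminus M_\beta$, and none outside $M_{\beta+1}$. This completes the induction.

Now fix a Hamel basis of $X$. For a line $\ell$, let $F(\ell)$ be the smallest subset of the basis whose span contains $\ell$. It is finite, and all but finitely many points of $\ell$ have support exactly $F(\ell)$. For each finite $F$, the family $\{\ell:F(\ell)=F\}$ has cardinality at most $\mathfrak c$. Use the assignment for this family at the points with support $F$. □

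## 4. REPRESENTATION OF SOLUTION SETS

**Theorem 4.1.** *Let $Q(x)$, $x\in\Omega$, be $C$-covered open cones. Suppose that, whenever $v\in Q(x)$,*

(Q1) *$v\in Q(x+sv)$ for all $s>0$ with $x+sv\in\Omega$;*

(Q2) *$v\in Q(x-sv)$ for all sufficiently small $s>0$.*

*Then there is an L-pseudomonotone mapping $T:\Omega\to L(X,Y)$ such that, for every convex $K\subset\Omega$,*
$$\operatorname{Sol}_L(T,K)=\{y\in K:(y-K)\cap Q(y)=\emptyset\}.$$

*Proof.* Take $\Lambda$ from Lemma 3.3. For each $\ell\in\Lambda(x)$ having a direction vector in $Q(x)$, pick one such vector. It is unique up to a positive factor, because $Q(x)\cap-Q(x)=\emptyset$. Choose $T(x)$ so that $P_T(x)$ contains the picked vectors and is contained in $Q(x)$. If no vector was picked, put $T(x)=0$.

Then $P_T(w)\subset Q(w)$ everywhere. Moreover, on each line with direction $v$,
$$v\in Q(w)\iff v\in P_T(w)\quad\text{for all but finitely many }w\in\Omega.\tag{4.1}$$
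By (Q1) and (4.1), all the sets $E$ of Lemma 2.2 are finite. Hence $T$ is L-pseudomonotone.

Let $y\in K$. If $y\notin\operatorname{Sol}_L(T,K)$, then $y-x\in P_T(w)\subset Q(w)$ for some $x\in K$ and $w\in\operatorname{seg}[x,y]$. So $y-x\in Q(y)$ by (Q1). Conversely, let $x\in K$ and $v=y-x\in Q(y)$. By (Q2) and (4.1), $v\in P_T(y-sv)$ for all small $s>0$. So $y\notin\operatorname{Sol}_L(T,K)$. □

For a constant field the covering condition is also necessary. We write $\operatorname{Min}_QK=\{y\in K:(y-K)\cap Q=\emptyset\}$ for the set of weakly minimal points of $K$.

**Theorem 4.2.** *For a nonempty open cone $Q\subset X$, the following conditions are equivalent.*

(a) *Some L-pseudomonotone $T:X\to L(X,Y)$ satisfies $\operatorname{Sol}_L(T,K)=\operatorname{Min}_QK$ for all convex sets $K$.*

(b) *Some L-pseudomonotone $T:X\to L(X,Y)$ satisfies this equality for all closed segments $K$.*

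(c) *$Q$ is $C$-covered.*

*Proof.* Theorem 4.1 gives (c)⟹(a), and (a)⟹(b) is trivial.

(b)⟹(c). If $v\in P_T(x)$, then by Lemma 2.2 the point $x+v$ does not solve (LGVVIP) on $\operatorname{seg}[x,x+v]$. So $v\in Q$. Thus $P_T(x)\subset Q$ for all $x$.

Let $v\in Q$. No point $y$ is weakly minimal in $\operatorname{seg}[y-v,y]$, so each such segment contains a point $w$ with $v\in P_T(w)$. By Lemma 2.2, the set $\{w:v\notin P_T(w)\}$ is therefore countable and nowhere dense on every line parallel to $v$.

Let $k$ be admissible and $v_1,\dots,v_k\in Q$. Lemma 3.1 applies to
$$E_i=\Big\{s\in[0,1]^k:v_i\notin P_T\Big(\sum_js_jv_j\Big)\Big\}.$$
It gives a point $w$ with $v_1,\dots,v_k\in P_T(w)\subset Q$, and $P_T(w)$ is a $C$-cone. □

We say that $C$ is *universal for $\mathbb R^d$* if the following holds. Let $\Omega\subset\mathbb R^d$ be open and convex, let $Z$ be any Banach space ordered as in Section 1, and let $R:\Omega\to L(\mathbb R^d,Z)$ be continuous and pseudomonotone. Then some L-pseudomonotone $T:\Omega\to L(\mathbb R^d,Y)$ satisfies
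$$\operatorname{Sol}_L(T,K)=\operatorname{Sol}(R,K)\quad\text{for all convex }K\subset\Omega.$$
For example, $R$ may be the derivative of any finite list of convex $C^1$ objectives. In that case $\operatorname{Sol}(R,K)$ is their weakly efficient set.

**Theorem 4.3.** *Let $d,m\ge3$.*

(a) *$\mathbb R^d_+$ is universal for $\mathbb R^d$ if and only if $\mathfrak c\le\aleph_2$.*

(b) *$\mathbb L^d$ is universal for $\mathbb R^d$ if and only if $\mathfrak c=\aleph_1$.*

(c) *$\mathbb R^m_+$ is universal for $\mathbb R^3$ if and only if $\mathfrak c\le\aleph_{m-1}$.*

*Proof.* The field $P_R$ satisfies (Q1) by pseudomonotonicity and (Q2) by continuity. Every nonempty open cone $Q$ occurs as a constant field $P_R$: order $Z=\mathbb R^d$ by $\overline Q$ and let $R(x)$ be the identity. By Theorems 4.1 and 4.2, $C$ is universal for $\mathbb R^d$ if and only if every open cone in $\mathbb R^d$ is $C$-covered.

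We shall also use that $t$ is injective if $\emptyset\ne t^{-1}(\operatorname{int}C)\subset Q$ and $Q$ contains no line.

(a) Let $\mathfrak c\le\aleph_2$, so that admissible integers are at most $3$. Any three vectors of an open cone $Q$ are nonnegative combinations of a linearly independent subfamily. Indeed, if they are dependent, they generate a pointed cone of dimension at most two. Extend this subfamily to a basis $u_1,\dots,u_d$ in $Q$. For small $\delta>0$ the vectors $u_i'=u_i-\delta\sum_ju_j$ form a basis in $Q$, and
$$u_i=u_i'+\frac{\delta}{1-d\delta}\sum_ju_j'.$$
The vectors with positive coordinates in the new basis form the required $\mathbb R^d_+$-cone.

Conversely, suppose that $4$ is admissible and that $\operatorname{int}\mathbb L^d$ is $\mathbb R^d_+$-covered. For $0<r<1$, put
$$v_1=(re_1,1),\quad v_2=(-re_1,1),\quad v_3=(re_2,1),\quad v_4=(-re_2,1).$$
There is an invertible $t$ with $v_1,\dots,v_4\in t^{-1}(\mathbb R^d_+)\subset\mathbb L^d$. Define $z$ by $tz=\min\{tv_1,tv_3\}$, taken coordinatewise. Since $v_1+v_2=v_3+v_4$, we get
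$$z,\quad v_1-z,\quad v_3-z,\quad v_4-v_1+z\ \in\ \mathbb L^d.$$
In particular $z$ stays bounded, so we may let $r\to1$ along a subsequence. In the limit $v_1$ and $v_3$ span distinct extreme rays, and the first three relations force $z=0$. Then $v_4-v_1\in\mathbb L^d$, which is false.

(b) By the first part of (a), two vectors of an open cone $Q$ lie in a subcone of $Q$ whose base is an open $(d-1)$-simplex. The segment joining the corresponding points of the base lies in a thin open ellipsoid inside the base. The cone over this ellipsoid is an $\mathbb L^d$-cone. This proves universality when $\mathfrak c=\aleph_1$.

If $\mathfrak c>\aleph_1$, then $3$ is admissible. The plane $\{v:v_3=\dots=v_d,\ v_1+v_2+v_3=1\}$ cuts the open positive orthant in a triangle. It cuts each $\mathbb L^d$-cone inside the orthant in an open ellipse or in the empty set. An ellipse inside a triangle occupies at most the fraction $\pi/(3\sqrt3)<1$ of its area, so it cannot contain three points close to the three vertices. Thus the open orthant is not $\mathbb L^d$-covered.

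(c) A nonempty open cone $Q\subset\mathbb R^3$ is the cone over the planar open convex set $Q\cap\{f=1\}$, where $f$ is a linear functional positive on $Q$. Any $m$ points of this set lie in an open convex polygon inside it with at most $m$ sides. To see this, dilate their convex hull slightly, or take a thin triangle if they are collinear. The cone over this polygon is an $\mathbb R^m_+$-cone. This proves universality when $\mathfrak c\le\aleph_{m-1}$.

Otherwise $m+1$ is admissible. A nonempty $\mathbb R^m_+$-cone inside $\operatorname{int}\mathbb L^3$ is the cone over a convex polygon in the unit disc with at most $m$ sides. Its area is at most that of the regular inscribed $m$-gon. So it cannot contain the vertices of a regular $(m+1)$-gon of radius close to $1$. □

In particular, if $\mathfrak c=\aleph_n$ with $2\le n<\omega$, the least number of Pareto criteria which describe the Lorentz order of $\mathbb R^3$ in the sense of Theorem 4.2 is exactly $n+1$. If $\mathfrak c>\aleph_\omega$, no finite number suffices.

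## 5. REDUCTION TO PSEUDOMONOTONE MAPPINGS

From now on $X=\mathbb R^d$. A convex set is *strictly convex* if the midpoint of any two distinct points of it is an interior point. We use the Kuratowski–Ulam theorem [8, Theorem 8.41] in polar coordinates about a point $x$: a set with the Baire property is meagre if and only if it is meagre on the rays from $x$ in a comeagre set of directions.

For a mapping $T$, let $\Gamma$ be the closure of $\{(x,v):v\in P_T(x)\}$ in $\Omega\times\mathbb R^d$, and put
$$H(y)=\{v:(y,v)\in\Gamma\},\qquad Q(y)=\operatorname{int}H(y).$$
Both sets are invariant under positive scalars.

**Theorem 5.1.** *Let $T:\Omega\to2^{L(\mathbb R^d,Y)}$ be L-pseudomonotone, with nonempty compact values. There is a dense $G_\delta$ set $G\subset\Omega$ such that every $y\in G$ has the following properties.*

(a) *$Q(y)$ is an open cone, and $H(y)=\overline{Q(y)}$.*

(b) *If $k$ is admissible and $v_1,\dots,v_k\in H(y)$, there are points $w_j\to y$ with $\operatorname{dist}(v_i,P_T(w_j))\to0$ for all $i$.*

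(c) *If $x\in G$ and $y-x\in Q(x)$, then $y-x\in Q(y)$.*

(d) *If $K\subset\Omega$ is strictly convex and contains $y$, then $y\in\operatorname{Sol}_L(T,K)$ if and only if $(y-K)\cap Q(y)=\emptyset$.*

*Proof.* Let $\mathcal B$ be a countable base of open balls of $\mathbb R^d$. For $V\in\mathcal B$, define
$$\begin{aligned}
O_V&=\{y\in\Omega:\lambda(y-x)\in P_T(x)\cap V\text{ for some }x\in\Omega,\ \lambda>0\},\\
F_V&=\{y\in\Omega:V\subset H(y)\},\\
W_V&=\bigcup\{\operatorname{int}F_{V'}:V'\in\mathcal B,\ V'\subset V\}.
\end{aligned}$$
The sets $O_V$ and $W_V$ are open, and $F_V$ is closed in $\Omega$. As in the generic continuity theorem of Fort [4], we obtain a dense $G_\delta$ set $G$ by removing all their boundaries from $\Omega$. We proceed in seven steps.

(i) *If $y\in G$ and $H(y)$ meets $V$, then $y\in O_V$.* There are $x_j\to y$ and $v_j\in P_T(x_j)\cap V$. For large $j$ the points $x_j+v_j/j$ belong to $O_V$, and they tend to $y$. Since $y$ is not a boundary point of $O_V$, it belongs to $O_V$.

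(ii) *For every nonempty open $U\subset O_V$ there are a nonempty open $U'\subset U$ and a ball $V'\in\mathcal B$, $V'\subset V$, such that $\{w\in U':V'\subset P_T(w)\}$ is dense in $U'$.* After shrinking $U$, one pair $x,\lambda$ satisfies $\lambda(w-x)\in P_T(x)\cap V$ for all $w\in U$. Put
$$N=\{w\in U:w-x\in P_T(w)\}.$$
By Lemma 2.2, $U\setminus N$ is countable on every ray from $x$. By the Kuratowski–Ulam theorem, $N$ is not meagre. For $w\in N$, the open set $P_T(w)\cap V$ is nonempty, so it contains a member of $\mathcal B$. One such member $V'$ serves for a nonmeagre set of points $w$, and this set is dense in some nonempty open $U'\subset U$.

(iii) *$H(y)=\overline{Q(y)}$ for $y\in G$.* In step (ii) we have $U'\subset F_{V'}$, because $\Gamma$ is closed. Hence $O_V\subset\overline{W_V}$. If $H(y)$ meets $V$, then $y\in\overline{W_V}$ by (i), and so $y\in W_V$. Thus $Q(y)$ meets $V$.

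(iv) *Assertion (b) holds, and $H(y)$ is convex for $y\in G$.* Let $\varepsilon>0$. By (i), there are $x_i\in\Omega$ and $\lambda_i>0$ such that $\lambda_i(y-x_i)$ lies in $P_T(x_i)$ and within $\varepsilon$ of $v_i$. Lemma 3.2 gives $w$, arbitrarily close to $y$, with $\lambda_i(w-x_i)\in P_T(w)$ for all $i$. This proves (b). Since $2$ is admissible and each $P_T(w)$ is convex, (b) implies that $H(y)$ is convex.

(v) *$0\notin Q(y)$ for $y\in G$.* Otherwise choose $V\in\mathcal B$ with $0\in V\subset H(y)$. The open set $U=O_V\cap\operatorname{int}F_V$ contains $y$, and $H(w)=\mathbb R^d$ for $w\in U$. Take $U'$ and $V'$ from (ii). Since $U'\times(-V')\subset\Gamma$, there are $x'\in U'$ and $u\in V'$ with $-u\in P_T(x')$.

Fix $s>0$ with $x'-su\in U'$. By (ii) we can choose $x$ with $V'\subset P_T(x)$, so close to $x'-su$ that $v=(x'-x)/s$ lies in $V'\cap(-P_T(x'))$. Then $v\in P_T(x)$ and $-v\in P_T(x')$. By Lemma 2.2, some $w$ between $x$ and $x'$ has both $v$ and $-v$ in $P_T(w)$, which is impossible. This completes the proof of (a).

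(vi) *Assertion (c) holds.* If $(x,v)\in\Gamma$ and $x+v\in\Omega$, then $(x+v,v)\in\Gamma$. For $v\in P_T(x)$ this follows from Lemma 2.2, and the general case follows by taking limits.

Now let $x\in G$ and $v=y-x\in Q(x)$. Choose $V\in\mathcal B$ with $v\in V\subset H(x)$. Then $x\in\operatorname{int}F_V$, so $(x,v)\in\operatorname{int}\Gamma$. The map $(x,v)\mapsto(x+v,v)$ is a homeomorphism of $\mathbb R^d\times\mathbb R^d$. Hence $(y,v)\in\operatorname{int}\Gamma$, and $v\in Q(y)$.

(vii) *Assertion (d) holds.* For $x\in K\setminus\{y\}$, strict convexity gives $(y-x)/2\in y-\operatorname{int}K$. If $y\notin\operatorname{Sol}_L(T,K)$, then $y-x\in H(y)$ for some such $x$. So the open set $y-\operatorname{int}K$ meets $H(y)$, and by (iii) it meets $Q(y)$.

Conversely, let $y-x\in Q(y)$ with $x\in K$. Then $x\ne y$, and we can choose $V\in\mathcal B$ with $(y-x)/2\in V\subset y-K$. By (i), there is a vector $u=\lambda(y-x')\in P_T(x')\cap V$ with $\lambda>0$. Lemma 2.2 gives $u\in P_T(y-su)$ for all small $s>0$. Since $y-u\in K$, we conclude that $y\notin\operatorname{Sol}_L(T,K)$. □

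It remains to decide whether $Q(y)$ is a $C$-cone.

**Definition 5.2.** A mapping $T:\Omega\to L(\mathbb R^d,Y)$ is *reducible* if there are a dense $G_\delta$ set $G\subset\Omega$ and a mapping $S:G\to L(\mathbb R^d,Y)$, pseudomonotone on $G$ for the same cone $C$, such that
$$\operatorname{Sol}_L(T,K)\cap G=\{y\in K\cap G:(y-K)\cap P_S(y)=\emptyset\}$$
for every strictly convex $K\subset\Omega$. We write $\operatorname{Red}(d,m)$ for the statement that, for $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, every single-valued L-pseudomonotone mapping on an open convex subset of $\mathbb R^d$ is reducible.

Note that $G$ does not depend on $K$. Put
$$k(d,m)=\begin{cases}1&\text{if }\min\{d,m\}\le2,\\ m+1&\text{if }\min\{d,m\}=3,\\ (d-1)(m+1)&\text{if }\min\{d,m\}\ge4.\end{cases}$$

**Lemma 5.3.** *Let $H\subsetneq\mathbb R^d$ be a closed convex cone with nonempty interior, and let $k=k(d,m)$. Suppose that for any $v_1,\dots,v_k\in H$ there are nonempty $\mathbb R^m_+$-cones $P_j$ such that*

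(1) *$\operatorname{dist}(v_i,P_j)\to0$ for all $i$;*

(2) *every cluster point of a sequence $u_j\in\overline{P_j}$ belongs to $H$.*

*Then $\operatorname{int}H$ is an $\mathbb R^m_+$-cone.*

*Proof.* We must show that $H$ is an intersection of at most $m$ closed half-spaces. Put $\mu=\min\{d,m\}$ and $N=H\cap(-H)$. Each $P_j$ is invariant under translations by a subspace $N_j\subset\overline{P_j}$ of dimension $d-\mu$. Passing to a subsequence, we may always assume that $N_j$ converges, and by (2) the limit lies in $N$. Thus $r=\operatorname{codim}N\le\mu$.

If $r\le2$, then $H/N$ is a half-line or a planar angle, so $H$ is an intersection of $r\le m$ half-spaces. This settles the case $\mu\le2$.

Let $\mu=r=3$. Choose a complement $Z$ of $N$ and a linear functional $f$ positive on $(H\cap Z)\setminus\{0\}$. It suffices to show that the compact planar set $B=H\cap Z\cap\{f=1\}$ has at most $m$ extreme points. Suppose that $v_1,\dots,v_{m+1}$ are distinct extreme points, and take the corresponding $P_j$.

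Now $N_j\to N$, so the projections onto $Z$ along $N_j$ converge to the projection along $N$. They map $P_j$ into $P_j\cap Z$, whence $\operatorname{dist}(v_i,P_j\cap Z)\to0$. By (2), there is $c>0$ such that $f(u)\ge c|u|$ on $\overline{P_j}\cap Z$ for large $j$. The sets $\overline{P_j}\cap Z\cap\{f=1\}$ are then uniformly bounded polygons with at most $m$ sides, hence at most $m$ vertices. Taking limits of vertices, we obtain $m$ points of $B$ whose convex hull contains $m+1$ extreme points of $B$. This is impossible.

Finally, let $\mu\ge4$. By Rockafellar [16, Theorem 18.8], a closed convex set with nonempty interior in $\mathbb R^d$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique. If the conclusion fails, there are such points $p_0,\dots,p_m$ with distinct inner unit normals $a_0,\dots,a_m$. Since $H$ is a cone, $\langle a_l,p_l\rangle=0$. Also $p_l\ne0$, because all these hyperplanes support $H$ at $0$.

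Choose vectors $e_{l1},\dots,e_{l,d-1}$ which span $\{p_l,a_l\}^\perp$ and have sum zero. The tangent cone of $H$ at $p_l$ is $\{u:\langle a_l,u\rangle\ge0\}$. Hence, given $\delta>0$, there is $\varepsilon\in(0,1]$ such that, for all $l$ and $i$,
$$q_{li}=p_l+\varepsilon(e_{li}+\delta a_l)\in H,\qquad q_l=p_l-\varepsilon\delta a_l\notin H.$$
Apply the hypothesis to the $(d-1)(m+1)$ vectors $q_{li}$. Along a subsequence, the $m$ unit normals defining $P_j$ converge to unit vectors $b_1,\dots,b_m$. By (1), each of them is nonnegative on every $q_{li}$. By (2), $q_l\notin P_j$ for large $j$. So for each $l$ some $b\in\{b_1,\dots,b_m\}$ satisfies $\langle b,q_l\rangle\le0$.

Subtraction gives $\langle b,e_{li}\rangle+2\delta\langle b,a_l\rangle\ge0$. Summing these inequalities over $i$, and also averaging the $q_{li}$, we obtain
$$\langle b,a_l\rangle\ge0,\qquad\langle b,e_{li}\rangle\ge-2\delta,\qquad|\langle b,p_l\rangle|\le\delta.$$
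For $\delta=0$, the only unit vector satisfying these conditions is $a_l$. By compactness, $b$ is arbitrarily close to $a_l$ when $\delta$ is small. Then the $m+1$ indices $l$ require distinct vectors among $b_1,\dots,b_m$, a contradiction. □

**Theorem 5.4.** *$\operatorname{Red}(d,m)$ holds if $k(d,m)$ is admissible. It fails if $\min\{d,m\}\ge3$ and $\mathfrak c<\aleph_m$. In particular:*

(a) *If $\min\{d,m\}\le2$, then $\operatorname{Red}(d,m)$ holds.*

(b) *If $\min\{d,m\}=3$, then $\operatorname{Red}(d,m)$ holds if and only if $\mathfrak c\ge\aleph_m$.*

(c) *$\operatorname{Red}(d,m)$ holds for all $d$ and $m$ if and only if $\mathfrak c>\aleph_\omega$.*

(d) *If ZFC is consistent and $\min\{d,m\}\ge3$, then $\operatorname{Red}(d,m)$ is independent of ZFC.*

*Proof.* Let $k(d,m)$ be admissible and let $T$ be single-valued and L-pseudomonotone. Take $G$ from Theorem 5.1, and let $y\in G$. If $Q(y)=\emptyset$, put $S(y)=0$. Otherwise Lemma 5.3 applies to $H(y)$, with the cones $P_j=P_T(w_j)$ of Theorem 5.1(b). Condition (2) holds because $\Gamma$ is closed. So we can choose $S(y)\in L(\mathbb R^d,\mathbb R^m)$ with $P_S(y)=Q(y)$. By Theorem 5.1(c) and (d), $T$ is reducible.

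Now let $d,m\ge3$ and $\mathfrak c<\aleph_m$. Admissible integers are at most $m$. By the proof of Theorem 4.3(c), the cone $Q=\operatorname{int}\mathbb L^3\times\mathbb R^{d-3}$ is $\mathbb R^m_+$-covered. Take $T$ from Theorem 4.2(a), and suppose that $G$ and $S$ reduce it.

Fix $y\in G$. For a unit vector $a$, let $K_a$ be the closed unit ball with centre $y-a$. An open cone misses $y-K_a$ if and only if it lies in $\{v:\langle a,v\rangle\le0\}$. Hence $P_S(y)$ and $Q$ lie in the same closed half-spaces through the origin, and so $P_S(y)=Q$. This is impossible, since $\overline Q$ is not polyhedral.

Assertions (a)–(c) follow. For (d), recall that each of $\mathfrak c=\aleph_1$ and $\mathfrak c=\aleph_{\omega+1}$ is consistent relative to ZFC, see Jech [7]. □

Hemicontinuity, which is assumed in the existence theorems of [13], removes the dependence on set theory.

**Corollary 5.5.** *Let $Y$ be finite-dimensional and let $T:\Omega\to L(\mathbb R^d,Y)$ be L-pseudomonotone. If $T$ has the Baire property, in particular if it is continuous along segments, then $T$ is reducible, and $S$ may be taken to be a restriction of $T$.*

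*Proof.* A mapping continuous along segments is separately continuous in the coordinates. By Lebesgue's theorem it is Borel, so it has the Baire property.

We use the notation of the proof of Theorem 5.1. By the Lindelöf property, the points $x$ in the definitions of all the sets $O_V$ may be taken from one countable set $D$. For $x\in D$, the set
$$M_x=\{w\in\Omega:w-x\in P_T(x)\setminus P_T(w)\}$$
has the Baire property and is countable on every ray from $x$. Hence it is meagre.

Choose a dense $G_\delta$ set $G'\subset G$ disjoint from all these sets, and let $y\in G'$. If $V\in\mathcal B$ meets $H(y)$, step (i) gives $x\in D$ and $\lambda>0$ with $\lambda(y-x)\in P_T(x)\cap V$. Since $y\notin M_x$, this vector lies in $P_T(y)$. So the open convex set $P_T(y)$ is dense in $H(y)$, and $P_T(y)=Q(y)$. Theorem 5.1(c) and (d) complete the proof. □

We close with two examples. They explain why Definition 5.2 allows an exceptional set, and why Theorem 5.4 is stated for Pareto cones.

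**Example 5.6.** Let $d=2$, $m=1$ and $T(x)=(x_1,|x_1|)$. This mapping is continuous. For $x_1\ne0$ we have $P_T(x)=\{v:v_1\operatorname{sgn}x_1+v_2>0\}$, so each set $E$ of Lemma 2.2 has at most one point. Thus $T$ is L-pseudomonotone.

For a unit vector $a$, let $K$ be the closed unit disc with centre $a$. Then $0\in\operatorname{Sol}_L(T,K)$ if and only if $|x_1|(|x_1|+x_2)\ge0$ on $K$, that is, if and only if $a_2\ge|a_1|$. For a single-valued $S$, the vectors $a$ with $0\in\operatorname{Sol}(S,K)$ form either one point or the whole circle. So we cannot take $G=\Omega$.

**Example 5.7.** Let $X=Y=\mathbb R^3$ and $C=\{v:0\le v_1\le v_3,\ 0\le v_2\le v_3\}$. For $t_nv=(v_1,v_2,nv_3)$, the cones $t_n^{-1}(\operatorname{int}C)$ increase to the open positive orthant $Q$. So $Q$ is $C$-covered, whatever the value of $\mathfrak c$. It is not a $C$-cone, because the operator would be invertible and $C$ has four facets. By the argument with balls in Theorem 5.4, the mapping given by Theorem 4.2(a) is not reducible. For this cone, irreducible L-pseudomonotone mappings exist in ZFC.
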